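\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}[theorem]{Condition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\DeclareMathOperator{\spn}{span}

\title{On types of KKT points: an elementary proof of the faithful radius criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{90C23, 90C46, 14P10}
\keywords{KKT points, tangency varieties, faithful radii, connectedness.}

\begin{document}

\begin{abstract}
Let $x^*$ be an isolated KKT point of a polynomial $f$ on a basic closed semialgebraic set $S$. Guo, Kim, Jiao and Ph\d{a}m proved that the least and greatest values of $f$ on the part of $S$ within a \emph{faithful radius} of $x^*$ decide whether $x^*$ is a local minimizer, a local maximizer or neither. We derive this theorem from the inverse function theorem and the definition of connectedness. The proof uses no semialgebraic geometry and no constraint qualification, and it applies to $C^1$ data. We also give short proofs that faithful radii exist and that the type can be read on a single sphere. For the latter, the tangency variety need not be a curve.
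\end{abstract}

\maketitle

\section{Introduction}

Given real polynomials $f,g_1,\ldots,g_l,h_1,\ldots,h_m$ in $n$ variables, we study the problem
\begin{equation}\label{eq:P}
\left\{\begin{aligned}
\min_{x\in\RR^n}&\ \ f(x)\\
\text{s.t.}&\ \ g_i(x)=0,\quad i=1,\ldots,l,\\
&\ \ h_j(x)\ge 0,\quad j=1,\ldots,m.
\end{aligned}\right.
\end{equation}
Write $S$ for its feasible set, and fix a Karush--Kuhn--Tucker (KKT) point $x^*$ that is not isolated in $S$. The \emph{type} of $x^*$ records whether it is a local minimizer of $f$ on $S$, a local maximizer, or neither. In the last case we say that $x^*$ is not an extremum point.

Second-order tests can leave the type undecided, and Murty and Kabadi \cite{MK} showed that testing local minimality is NP-hard already for quadratic programs. One approach is to examine $f$ only where its level sets are tangent to the spheres about $x^*$, that is, on the \emph{tangency variety}. Reductions of the question to finitely many functions of one variable were obtained by Barone Netto \cite{BN} for polynomials and by Ph\d{a}m \cite{Pham} for semialgebraic functions.

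The works closest to this note are \cite{GP} and \cite{GKJP}. Guo and Ph\d{a}m used the tangency variety to define faithful radii for unconstrained problems, and proved that the extreme values of $f$ on a ball of faithful radius give the type \cite[Theorem 3.7]{GP}. The extension to \eqref{eq:P} is the main theorem of Guo, Kim, Jiao and Ph\d{a}m \cite[Theorem 4.4]{GKJP}. These are the only proofs we know. Both join $x^*$ to a global extremizer by a path in the tangency variety, so both rest on the theorem that connected semialgebraic sets are path connected. The constrained proof also calls on the Tarski--Seidenberg theorem, the Monotonicity Lemma, the Fritz John conditions, and the KKT theorem under a constraint qualification.

We show that no path is needed. If $x^*$ is a local minimizer, then the inequality $f<f(x^*)$ cuts out an open and closed subset of the tangency variety in a faithful ball, and this subset must be empty. \emph{The complete proof of the main theorem consists of Lemma \ref{lem:open}\,(i) and the proof of Theorem \ref{th:main}}, and its only outside ingredient is the inverse function theorem.

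We also reprove the three other theorems of \cite[Section 4]{GKJP}, which supply faithful radii and replace the ball by a sphere. Curve selection, the Monotonicity Lemma, cell decomposition and generic coordinates are not used. The notions and the four criteria come from \cite{GP,GKJP}; our contribution is the shorter proofs and the weaker hypotheses they allow. No result of those papers is assumed.

Section \ref{sec:pre} lists the classical tools, and Section \ref{sec:tan} contains one lemma on the tangency variety. The theorems are proved in Section \ref{sec:type}, where they carry the same numbers as in the arXiv version of \cite{GKJP}. Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

After a translation and the subtraction of a constant, we assume throughout that
\[
x^*=0\qquad\text{and}\qquad f(x^*)=0.
\]
The closed Euclidean ball and the sphere of radius $R$ about $0$ are written $\BB_R$ and $\Sp_R$. We put $\rho(x):=\frac12\|x\|^2$, so that $\nabla\rho(x)=x$. The inverse function theorem is used in the following form.

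\begin{theorem}\label{th:ift}
Let $p=(p_1,\ldots,p_k)\colon\RR^n\to\RR^k$ be a $C^1$ map such that $\nabla p_1(u),\ldots,\nabla p_k(u)$ are linearly independent. Then $p$ maps every neighborhood of $u$ onto a neighborhood of $p(u)$.
\end{theorem}

Indeed, $n-k$ linear functions complete $p$ to a local diffeomorphism at $u$, and projections are open. The next two results serve only for the existence statement, Theorem \ref{th:exist}.

\begin{theorem}[{Tarski--Seidenberg, see \cite[Section 2.2]{BCR}}]\label{th:ts}
A subset of $\RR$ defined by a first-order formula in real polynomial equations and inequalities is a finite union of points and intervals. In particular, it is finite if it has measure zero.
\end{theorem}

\begin{theorem}[{Sard, see \cite[Chapter 1, \S7]{DT}}]\label{th:sard}
The critical values of a $C^\infty$ real function on a $C^\infty$ submanifold of $\RR^n$ form a set of measure zero.
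\end{theorem}

\section{KKT points and tangencies}\label{sec:tan}

For $x\in S$, let $J(x):=\{j\mid h_j(x)=0\}$. The \emph{active constraints} at $x$ are all the $g_i$ and the $h_j$ with $j\in J(x)$, and $G(x)$ denotes the family of their gradients at $x$. We say that (LICQ) holds at $x$ if $G(x)$ is linearly independent.

\begin{definition}
The \emph{set of KKT points} and the \emph{tangency variety} are
\begin{align*}
\Sigma&:=\{x\in S\mid \nabla f(x)\in\spn G(x)\},\\
\Gamma&:=\{x\in S\mid \text{the family }(\nabla f(x),x,G(x))\text{ is linearly dependent}\}.
\end{align*}
\end{definition}

These are the sets $\Sigma(f,S)$ and $\Gamma(f,S,x^*)$ of \cite[Definitions 3.3 and 3.4]{GKJP}, where the multipliers have arbitrary signs and vanish for inactive constraints. Both sets contain $0$.

\begin{remark}\label{rk:closed}
If $x\in S$ is close to $u\in S$, then $J(x)\subset J(u)$. Since linear independence is an open condition, $\Gamma$ is closed, and (LICQ) holds on an open subset of $S$.
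\end{remark}

Part (i) of the next lemma is the multiplier rule, with its classical open mapping proof.

\begin{lemma}\label{lem:open}
Let $u\in S$. The functions $f,g_i,h_j$ need only be $C^1$.
\begin{enumerate}
\item[(i)] If $u\notin\Gamma$, then $f$ takes values both below and above $f(u)$ on $S\cap\Sp_{\|u\|}$.
\item[(ii)] If $(u,G(u))$ is linearly independent, then $\rho(S\cap V)$ is a neighborhood of $\rho(u)$ for every neighborhood $V$ of $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q$ be the list of active constraints at $u$. The other $h_j$ are positive near $u$, so every zero of $q$ near $u$ lies in $S$. For (i), apply Theorem \ref{th:ift} to $(f,\rho,q)$: near $u$, this map takes the value $(f(u)+t,\rho(u),0)$ whenever $|t|$ is small. For (ii), apply it in the same way to $(\rho,q)$ and the values $(\rho(u)+t,0)$.
\end{proof}

\section{Faithful radii and types of KKT points}\label{sec:type}

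\begin{definition}[{\cite[Definition 4.1]{GKJP}}]
A number $R>0$ is a \emph{faithful radius} if
\begin{enumerate}
\item[(F1)] $\Sigma\cap\BB_R=\{0\}$;
\item[(F2)] $\Gamma\cap\BB_R$ is connected;
\item[(F3)] $0$ is the only zero of $f$ in $\Gamma\cap\BB_R$.
\end{enumerate}
\end{definition}

We first show how such radii arise. The main theorem, in Subsection \ref{sub:types}, can be read independently of this.

\subsection{On faithful radii}

Along with (F1)--(F3), we consider the transversality condition
\begin{enumerate}
\item[(T)] $(x,G(x))$ is linearly independent for all $x\in S\cap\BB_R\setminus\{0\}$.
\end{enumerate}
Connectedness will come from the nearest point argument of \cite[Theorem 4.9]{GP}.

\begin{lemma}\label{lem:conn}
If no point of $\Gamma\cap\BB_R\setminus\{0\}$ is a local minimizer of $\rho$ on $\Gamma$, then {\rm (F2)} holds.
\end{lemma}

\begin{proof}
Otherwise the compact set $\Gamma\cap\BB_R$ has a nonempty open and closed subset $C$ with $0\notin C$. Let $u$ minimize $\rho$ on $C$. Points of $\Gamma$ near $u$ lie in $C$ or outside $\BB_R$, so $u$ is a local minimizer of $\rho$ on $\Gamma$, a contradiction.
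\end{proof}

\begin{theorem}\label{th:exist}
Let {\rm (LICQ)} hold at $0$. A faithful radius exists if and only if $0$ is isolated in $\Sigma$. In that case every sufficiently small $R>0$ is faithful and satisfies {\rm (T)}.
\end{theorem}

The proof combines two known ideas: the distance function has finitely many critical values on the regular part of a variety (Milnor \cite[Corollaries 2.8 and 2.9]{Milnor}), and any function on a subset of $\RR^n$ has only countably many local minimum values (cf.\ \cite{BGN}).

\begin{proof}
If a faithful radius exists, then $0$ is isolated in $\Sigma$ by (F1). Conversely, use Remark \ref{rk:closed} to choose $\delta>0$ such that $\Sigma\cap\BB_\delta=\{0\}$ and (LICQ) holds on $S\cap\BB_\delta$. Then $(\nabla f(x),G(x))$ is independent for all $x\in S\cap\BB_\delta\setminus\{0\}$. Let $E$ consist of those among these points for which at least one of the following holds:
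\begin{enumerate}
\item[(a)] $(x,G(x))$ is dependent;
\item[(b)] $x\in\Gamma$ and $f(x)=0$;
\item[(c)] $x$ is a local minimizer of $\rho$ on $\Gamma$.
\end{enumerate}
In case (a) let $p$ be the list of active constraints at $x$, and in case (b) let $p$ be this list together with $f$. In either case the members of $p$ vanish at $x$, and their gradients at $x$ are independent and have $\nabla\rho(x)=x$ in their span. Thus $x$ is a critical point of $\rho$ on the manifold
\[
\{y\in\RR^n\mid p(y)=0,\ Dp(y)\text{ is surjective}\}.
\]
Only finitely many lists $p$ occur. In case (c), $\rho(x)$ is the minimum of $\rho$ on the intersection of $\Gamma$ with some ball of rational center and radius, which leaves countably many possible values.

Hence $\rho(E)$ has measure zero by Theorem \ref{th:sard}. As (a)--(c) are first-order conditions, $\rho(E)$ is finite by Theorem \ref{th:ts}. It does not contain $0$, so $E\cap\BB_R=\emptyset$ for all small $R\in(0,\delta]$. Such an $R$ satisfies (F1), (T), (F3) and, by Lemma \ref{lem:conn}, also (F2).
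\end{proof}

In \cite{GKJP}, faithful radii are computed from the following condition on a number $\mathscr R>0$. There the curve in (iii) must also fill a neighborhood of $u$ in $\Gamma$, which we do not require.

\begin{condition}\label{cond}\leavevmode
\begin{enumerate}
\item[(i)] {\rm (F1)} holds for the radius $\mathscr R$.
\item[(ii)] {\rm (T)} holds for the radius $\mathscr R$.
\item[(iii)] For each $u\in\Gamma$ with $0<\|u\|<\mathscr R$ there is a differentiable curve $\phi\colon(-\varepsilon,\varepsilon)\to\Gamma$ with $\phi(0)=u$ and $\langle u,\phi'(0)\rangle\ne0$.
\end{enumerate}
\end{condition}

\begin{theorem}\label{th:suff}
Under Condition \ref{cond}, every $R\in(0,\mathscr R)$ is faithful.
\end{theorem}

\begin{proof}
Property (F1) is given. Orient each curve in (iii) so that $\langle u,\phi'(0)\rangle<0$. Then $\|\phi(t)\|<\|u\|$ for small $t>0$, and Lemma \ref{lem:conn} gives (F2).

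Put $K:=\Gamma\cap\BB_R$. By (ii), for each $x\in K\setminus\{0\}$ there is a unique number $\mu(x)$ with
\[
\nabla f(x)-\mu(x)x\in\spn G(x),
\]
and $\mu(x)\neq0$ by (i). The function $\mu$ is continuous: for $x$ near $u$, it is the first coordinate of $\nabla f(x)$ in the family $x$, $\nabla g_i(x)$, $\nabla h_j(x)$ $(j\in J(u))$, which is independent and continuous in $x$. Therefore $K_+:=K\setminus\{\mu<0\}=\{0\}\cup\{\mu>0\}$ is compact.

Let $u\in K_+\setminus\{0\}$, with its curve $\phi$. Each active constraint at $u$ is nonnegative along $\phi$ and vanishes at $t=0$. So $\phi'(0)$ is orthogonal to $G(u)$, and, as in \cite{GP,GKJP},
\[
(f\circ\phi)'(0)=\mu(u)\langle u,\phi'(0)\rangle.
\]
This number is negative and $\phi(t)\in K_+$ for small $t>0$, so $u$ does not minimize $f$ on $K_+$. Hence $0$ is the only minimizer, that is, $f>0$ where $\mu>0$. Replacing $f$ by $-f$ gives $f<0$ where $\mu<0$, and (F3) follows.
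\end{proof}

\subsection{On types of isolated KKT points}\label{sub:types}

Let $f_R^{\min}$ and $f_R^{\max}$ be the least and greatest values of $f$ on the compact set $S\cap\BB_R$, so that $f_R^{\min}\le0\le f_R^{\max}$. The following is the main theorem of \cite{GKJP}, without its hypothesis (LICQ).

\begin{theorem}\label{th:main}
Let $R$ be a faithful radius. Then
\begin{enumerate}
\item[(i)] $0$ is a local minimizer of $f$ on $S$ if and only if $f_R^{\min}=0<f_R^{\max}$;
\item[(ii)] $0$ is a local maximizer of $f$ on $S$ if and only if $f_R^{\min}<0=f_R^{\max}$;
\item[(iii)] $0$ is not an extremum point if and only if $f_R^{\min}<0<f_R^{\max}$.
\end{enumerate}
This remains true if $f,g_i,h_j$ are only $C^1$ and $R$ satisfies only {\rm (F2)} and {\rm (F3)}.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:open}\,(i), the set $K:=\Gamma\cap\BB_R$ contains every minimizer and every maximizer of $f$ on $S\cap\BB_R$. (This first step is shared with \cite{GP,GKJP}.)

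Suppose that $f\ge0$ on $S\cap U$, where $U$ is an open neighborhood of $0$. By (F3), $f$ has no zero in $K\setminus U$, so
\[
\{x\in K\mid f(x)<0\}=\{x\in K\mid f(x)\le0\}\setminus U.
\]
The left side is open in $K$, the right side is closed in $K$, and neither contains the point $0\in K$. By (F2) this set is empty, so $f_R^{\min}=0$. The converse being trivial, $0$ is a local minimizer exactly when $f_R^{\min}=0$. Replacing $f$ by $-f$, it is a local maximizer exactly when $f_R^{\max}=0$.

It remains to exclude $f_R^{\min}=f_R^{\max}=0$. In that case every point of $S\cap\BB_R$ is a minimizer, hence a zero of $f$ in $K$, hence equal to $0$ by (F3). But $0$ is not isolated in $S$.
\end{proof}

\begin{example}
Neither remaining hypothesis can be dropped. Take $n=1$, so that $\Gamma=S$, with $f(x)=x^2(2-x)$ and $R=4$. For $S=\RR$, (F2) holds and (F3) fails. For $S=\{x\mid(x-1)(x-3)\ge0\}$, (F3) holds and (F2) fails. In both cases $0$ is a local minimizer, while $f_R^{\min}\le f(3)<0$.
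\end{example}

Now let $f_R^-$ and $f_R^+$ be the least and greatest values of $f$ on $\Gamma\cap\Sp_R$. Comparing a strict with a weak inequality once more, this time over the interval of radii, gives the test on a sphere.

\begin{theorem}\label{th:sphere}
Let $R>0$ satisfy {\rm (T)} and {\rm (F3)}; by Theorem \ref{th:suff}, this is so for every $R\in(0,\mathscr R)$ under Condition \ref{cond}. Then $\Gamma\cap\Sp_R\neq\emptyset$, and
\begin{enumerate}
\item[(i)] $0$ is a local minimizer of $f$ on $S$ if and only if $f_R^->0$;
\item[(ii)] $0$ is a local maximizer of $f$ on $S$ if and only if $f_R^+<0$;
\item[(iii)] $0$ is not an extremum point if and only if $f_R^-<0<f_R^+$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $I:=(0,R]$. By (F3) and Lemma \ref{lem:open}\,(i),
\begin{align*}
I_-&:=\{r\in I\mid f(x)<0\text{ for some }x\in S\cap\Sp_r\}\\
&\phantom{:}=\{r\in I\mid f(x)\le0\text{ for some }x\in S\cap\Sp_r\}.
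\end{align*}
The first set is open in $I$, by (T) and Lemma \ref{lem:open}\,(ii) with $V=\{f<0\}$. The second is closed in $I$, because $S\cap\BB_R\cap\{f\le0\}$ is compact. So either $I_-=\emptyset$ and $f>0$ on $S\cap\BB_R\setminus\{0\}$, or $I_-=I$. The same applies to $-f$ and the corresponding set $I_+$.

Since $S\cap\BB_R\ne\{0\}$, the sets $I_-$ and $I_+$ are not both empty, and thus $S\cap\Sp_R\ne\emptyset$. By Lemma \ref{lem:open}\,(i), the extreme values of $f$ on $S\cap\Sp_R$ are attained in $\Gamma$, so they are $f_R^-$ and $f_R^+$. If $I_-=\emptyset$, then $0$ is a local minimizer and $f_R^->0$. If $I_-=I$, then $0$ is not a local minimizer and $f_R^-<0$. Together with the same alternative for $-f$, this proves (i)--(iii).
\end{proof}

\begin{remark}
For small radii, the constancy of the signs taken by $f$ on $S\cap\Sp_r$ is also a consequence of the local conic structure of semialgebraic sets; see \cite[Theorem 2.10]{Milnor} and \cite[Section 9.3]{BCR}. The argument above needs no trivialization and is valid up to the prescribed radius $R$.
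\end{remark}

\section{Conclusions}\label{sec:con}

The faithful radius criterion holds for $C^1$ data and follows from the multiplier rule and one open and closed set. That the data are polynomials is used only in Theorem \ref{th:exist}, to show that small radii are faithful.

Under (LICQ), Theorems \ref{th:exist} and \ref{th:sphere} give the sphere test for an isolated KKT point in the given coordinates, whereas \cite{GKJP} secures its hypotheses by a generic linear change that makes $\Gamma$ a curve near $x^*$. Such a change remains useful in computation, since it leads to a zero-dimensional system on the sphere. We have not revisited the symbolic algorithm of \cite[Section 5]{GKJP} or its complexity.

\end{document}
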